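# The Rate of Near-Minimum-Energy Multicast in Ad Hoc Networks With Power-Law Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Chou, and Kung showed that, in a layered model of mobile ad hoc networks, network coding attains the minimum multicast energy-per-bit, which is the value of a linear program. Their solution uses one transmitter at a time, and its rate can be of order $1/n$ in an $n$-node network. We determine the worst-case rate available when the energy may exceed the minimum by a factor $1+\epsilon$, $0\le\epsilon\le1$. We keep their signal-to-interference threshold model and assume continuous power control without a peak limit, known mobility, and path gains within constant factors of a power law with exponent $\alpha$. For every node placement in $\mathbb R^d$ with $\alpha>d$, a schedule of rate $\Omega(1/n+\epsilon^{d/\alpha})$ can be found in polynomial time. For fixed $\epsilon>0$, the rate therefore stays bounded away from zero as the network grows. In every metric space and for every $\alpha>0$, rate $\Omega(1/n+\epsilon/\ln(2+\epsilon n))$ is achievable. In the worst case over networks in $\mathbb R^d$, the first bound is tight for $\alpha>d$ and the second for $1<\alpha\le d$. Under mobility, rates are measured relative to the shortest period during which the node locations stay fixed.**

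***Index Terms*—Energy efficiency, interference, mobility, multicast, network coding, power control, scheduling.**

## I. INTRODUCTION

This paper asks how fast a source $s$ can multicast to destinations $T$ in a mobile ad hoc network (MANET) while spending almost the least possible energy on each bit.

Wu, Chou, and Kung [1, Th. 1] proved that, under a layered model, the minimum energy-per-bit $\mathcal E^*$ is given by a linear program and is attained by network coding [2]. Lun *et al.* [3] independently developed a similar formulation. The program of [1] has polynomial size because the rate is unconstrained, so transmissions can be separated in time. With positive gains and continuous power control, this separation is necessary to attain $\mathcal E^*$ exactly [1, Th. 2].

A simple example shows what is lost. Place $n$ nodes at unit spacing on a line, with the source and one destination at opposite ends, and let the path-loss exponent be $\alpha>1$. The cheapest solution relays hop by hop, one hop at a time, and has rate $1/(n-1)$. Now let every $K$th node transmit simultaneously, for a large constant $K$. The rate becomes $1/K$, and the interference is overcome by raising the powers by a factor $1+O(K^{-\alpha})$.

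The example suggests that a little extra energy can buy a rate independent of the network size. A general minimum-energy solution, however, has none of the regularity of the line. It consists of broadcast links with fractional rates and widely different ranges, and a receiver of a long link may be surrounded by transmitters of short ones. We show that the conclusion nevertheless holds for every placement in $\mathbb R^d$ when $\alpha>d$. More precisely, in the threshold model of Section II, with power-law gains and no peak power limit, the best rate that can be guaranteed at energy-per-bit $(1+\epsilon)\mathcal E^*$ over networks with at most $n$ nodes in $\mathbb R^d$ has order

$$
\Gamma(n,\epsilon)=\begin{cases}\dfrac1n+\epsilon^{d/\alpha},&\alpha>d,\\[2mm]\dfrac1n+\dfrac{\epsilon}{\ln(2+\epsilon n)},&1<\alpha\le d,\end{cases}\tag{1}
$$

uniformly in $n\ge2$ and $0\le\epsilon\le1$. The scheme of [1] is the endpoint $\epsilon=0$. For $\alpha>d$ we also treat Gaussian links with adjustable rates, where the corresponding order is $\epsilon$.

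Several earlier works include interference in the optimization, through cross-layer planning [4], conflict graphs [5], [6], or dual decomposition under fading [7]. Tradeoffs between energy and rate have been analyzed for equally spaced linear networks [8] and for random networks [9]. For arbitrary placements and general point-to-point traffic, low energy and low congestion can be incompatible [10].

The closest worst-case results concern spanning trees. Following [11] and [12], Halldórsson and Tonoyan [13] scheduled any minimum spanning tree in the plane, for $\alpha>2$, at rate $\Omega(1/\log^*\Delta)$, where $\Delta$ is the ratio of the largest distance to the smallest. They also showed that some minimum spanning trees admit no better rate. Their power assignments are not required to be nearly minimal in energy. To our knowledge, no earlier result gives a size-independent rate within a factor $1+\epsilon$ of $\mathcal E^*$ for arbitrary placements.

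Our proof first shows that an optimal solution of the linear program spends only $O(\rho^\alpha)$ energy on links of range at most $\rho$ in any ball of radius $\rho$. This plays the role that spanning-tree sparsity plays in [12] and [13]. We then replace groups of very short links lying near long ones, and give each remaining link its own allowance of extra energy. The groups are selected by a Calderón–Zygmund stopping rule [14]. The final scheduling step adapts random access governed by an interference measure [15] and is made deterministic by pairwise independence [16].

## II. SCHEDULES AND ALLOCATIONS FOR MANETS

### A. Physical States and Mobility

As in [1], the $n\ge2$ nodes pass through $L$ known *maps*, or configurations of locations, with durations $t_1,\dots,t_L$. Nodes can store information from one map to the next. In each map they occupy distinct points of a metric space, with distances written $|uv|$. We assume that the path gains satisfy

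$$(\kappa|uv|)^{-\alpha}\le a_{uv}\le|uv|^{-\alpha}\tag{2}$$

for constants $\alpha>0$ and $\kappa\ge1$. Gains need not be symmetric. The noise power is 1.

A *physical state* assigns an arbitrary power $p_u\ge0$ to each node. A silent node $v$ decodes $u$ if

$$a_{uv}p_u\ge\gamma\Big(1+\sum_{w\ne u,v}a_{wv}p_w\Big),\tag{3}$$

where $\gamma>0$ is the required signal-to-interference-and-noise ratio (SINR). Each transmitter sends common information at unit rate to the nodes that decode it.

A *schedule* timeshares among physical states within each map. If it supports a multicast of $B$ bits with network coding, its *rate* is

$$q=B/\min_l t_l .$$

For a static network, where $L=1$, this is the usual rate.

### B. Allocations

A *link* $e$ belongs to one map and has a transmitter $u_e$, a range $r_e>0$, and receivers

$$Y_e=\{v\ne u_e: a_{u_ev}r_e^\alpha\ge1\}.$$

By (2), all receivers lie within distance $r_e$ of $u_e$, and every other node within distance $r_e/\kappa$ is a receiver. In isolation, the link needs power $\gamma r_e^\alpha$. An *allocation* is a finite collection of links with rates $x_e>0$. Its *cost* is $\sum_ex_er_e^\alpha$.

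The time-lined graph of [1] has a vertex $v^l$ for each node and map, and storage edges $v^l\to v^{l+1}$. We represent a *cut* by a vertex set $S$ that excludes $s^1$. It is *critical* if it contains $t^L$ for some $t\in T$. A link *crosses* $S$ if its transmitter is outside $S$ and one of its receivers is inside.

The capacity of $S$ is the total rate of the crossing links plus the number of storage edges entering $S$. For a unit demand, giving storage edges capacity 1 is equivalent to giving them infinite capacity. An allocation is *feasible* if every critical cut has capacity at least 1. By [2], this is exactly the condition for supporting a unit of multicast.

Let $W^*$ be the least cost of a feasible allocation. In this notation, the main theorem of [1], applied to the time-lined graph, states that $W^*$ is the value of a polynomial-size linear program and that

$$\mathcal E^*=\gamma W^*.$$

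The symbols $c$ and $C$ denote positive constants that depend only on $\alpha,\kappa,\gamma$ and, in Euclidean space, $d$. Their values may change between occurrences. "Polynomial time" means a number of exact real operations and polynomial-size linear programs that is polynomial in $n$, $L$, and the logarithm of the largest distance ratio in a map.

## III. MULTICAST AT NEARLY MINIMUM ENERGY

### A. Sparsity of Optimal Allocations

*Lemma 1 (Hub Replacement):* In a feasible allocation, let $F$ be a nonempty set of links in one map. Suppose that their ranges are at most $\rho$ and their transmitters are pairwise within distance $\rho$. Then $F$ can be replaced, preserving feasibility, by links of range $2\kappa\rho$ and total rate at most 2, whose transmitters are among those of $F$.

*Remark:* Different destinations may use different links of $F$. The lemma says that a single unit of information, collected at one node and rebroadcast, serves all of them.

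*Proof:* Let $U$ be the set of transmitter vertices of $F$, and let $\delta$ be the cut capacity after deleting $F$. The function $\delta$ is submodular, because the indicator that $e$ crosses $S$ is

$$\mathbf 1[S\cap(Y_e\cup\{u_e\})\ne\emptyset]-\mathbf 1[u_e\in S],$$

and storage edges have the same form.

We first find weights $w_u\ge0$ on $U$, with $w(U)\le1$, such that

$$\delta(S)+w(U\setminus S)\ge1\quad\text{for every critical }S.\tag{4}$$

If $s^1\in U$, put unit weight on $s^1$. Otherwise, let $S_0$ minimize $\delta$ among cuts containing $U$. By the max-flow min-cut theorem, there is a flow from $s^1$ to $U$ of value $\min\{1,\delta(S_0)\}$. Let $w_u$ be the amount absorbed at $u$. Then $w(U\cap S)\le\delta(S)$ for every cut $S$, which proves (4) if $w(U)=1$.

If $w(U)<1$, then $w(U)=\delta(S_0)$. No link of $F$ crosses the critical cut $S\cup S_0$, so $\delta(S\cup S_0)\ge1$. Hence

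$$\delta(S)\ge\delta(S\cup S_0)+\delta(S\cap S_0)-\delta(S_0)\ge1+w(U\cap S)-w(U),$$

which is again (4).

Choose a hub $z\in U$. Add a link of rate 1 from $z$ and a link of rate $w_u$ from each $u$ with $w_u>0$, all of range $2\kappa\rho$. Consider a critical cut $S$. If $z\in S$, the new links from $U\setminus S$ cross it, and (4) applies. If $z\notin S$ and $S$ contains a receiver of $F$, the unit-rate link from $z$ crosses it. In the remaining case, no link of $F$ crossed $S$. ∎

*Lemma 2 (Sparsity):* Fix $r_0\ge0$ and the links outside one map. Choose the links in that map to minimize cost, subject to feasibility and to all ranges being at least $r_0$. Then each node has total rate at most 1 in the map. Moreover, for every point $y$ and every $\rho>0$, the links in the map satisfy

$$\sum_{e:\ r_e\le\rho,\ |yu_e|\le\rho}x_er_e^\alpha\le2(4\kappa\rho)^\alpha.\tag{5}$$

*Remark:* The minimization is a linear program, since only the ranges $\max\{r_0,a_{uv}^{-1/\alpha}\}$ are needed. A globally optimal allocation satisfies the hypothesis in every map with $r_0=0$. Activating its links one at a time therefore attains $\mathcal E^*$ at rate at least $1/n$.

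*Proof:* Suppose that a node has total rate greater than 1. Any cut crossed by its shortest link is crossed by all of its links. The rate of the shortest link can thus be reduced, contradicting optimality.

The sum in (5) is empty if $\rho<r_0$. Otherwise, if (5) failed, Lemma 1 with $2\rho$ in place of $\rho$ would lower the cost. ∎

### B. Scheduling With Little Excess Power

Consider links $1,\dots,M$ in one map, indexed by nonincreasing range. Give link $e$ a target SINR $\gamma_e$, a nominal power $P_e=\gamma_er_e^\alpha$, a time share $\lambda_e>0$, and a *guard radius* $g_e\ge2r_e$. Two links $f<e$ are *close* if $|u_eu_f|\le g_f$, and *far* otherwise. Define

$$A_e=\lambda_e+\sum_{f<e,\ f\text{ close to }e}\lambda_f,\qquad I_e=\sum_{f\text{ far from }e}\frac{\lambda_fP_f}{|u_eu_f|^\alpha}.$$

Let $I_e^-$ be the part of $I_e$ due to links $f>e$, and put $c_1=1/(40\cdot2^\alpha)$.

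*Lemma 3 (Scheduling):* Suppose that $A_e,I_e\le c_1$ for every $e$. Then one can construct, in polynomial time, a schedule in which each link $e$ is active for a fraction $\lambda_e$ of the time, with SINR at least $\gamma_e$ at all its receivers. The average power is at most

$$\sum_e\lambda_eP_e\,(1+2I_e^-/c_1).\tag{6}$$

*Proof:* Links with $\lambda_e\le1/(2M)$ transmit alone, at nominal power, in the first half of the time.

For the other links, choose a prime $N\in[2M,4M]$ and divide the second half into $N^2$ equal slots indexed by $(i,j)\in\mathbb Z_N^2$. Link $e$ is *proposed* in slot $(i,j)$ if

$$(i+je)\bmod N<\lceil4\lambda_eN\rceil.$$

In a uniformly random slot, these events are pairwise independent, and the probability for link $e$ lies in $[4\lambda_e,5\lambda_e]$.

Let $J_e$ be the sum of $P_f|u_eu_f|^{-\alpha}$ over the proposed links $f$ far from $e$. Activate a proposed link $e$ if no close link $f<e$ is proposed and $J_e\le20I_e$. Conditioned on $e$ being proposed, the first test fails with probability at most $5A_e\le1/4$. By Markov's inequality, the second fails with probability at most $1/4$. Thus $e$ is active in at least a fraction $2\lambda_e$ of the slots, which is at least a fraction $\lambda_e$ of the whole time. Switch it off during any surplus.

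An active link uses power $P_e(1+I_e/c_1)\le2P_e$. Simultaneously active links $e,f$ are far, so $|u_eu_f|>2r_e$. Every $v\in Y_e$ therefore satisfies $|u_fv|\ge|u_eu_f|/2$. It follows that $v$ is silent and receives interference at most $2^{\alpha+1}J_e\le I_e/c_1$. Its signal is at least $\gamma_e(1+I_e/c_1)$, as required.

Finally, symmetry gives $\sum_e\lambda_eP_eI_e=2\sum_e\lambda_eP_eI_e^-$, which yields (6). ∎

### C. Constant Rate in Euclidean Space

Sparsity controls links of comparable range, but many different ranges can be present near one point. The next lemma removes this accumulation at small cost. The number $\epsilon_e$ will serve as the relative energy allowance of link $e$.

*Lemma 4 (Energy Allowances):* Suppose that a map lies in $\mathbb R^d$, that $\nu=\alpha-d>0$, and that $0<\epsilon\le1$. Consider a feasible allocation whose links in this map have cost $W$ and satisfy (5). In polynomial time, these links can be replaced, preserving feasibility, by links with allowances $\epsilon_e\in[\epsilon,1]$ such that

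$$\sum_ex_er_e^\alpha\le(1+C\epsilon)W,\qquad\sum_ex_er_e^\alpha\epsilon_e\le C\epsilon W.\tag{7}$$

For every resulting link $e$ and every $R\ge2$,

$$\sum_{f:\ r_f\ge r_e}x_f\Big(1+\frac{|u_eu_f|}{r_f}\Big)^{-\alpha}\le C\ln\frac2\epsilon,\tag{8}$$

$$\sum_{f:\ r_f\le r_e,\ |u_eu_f|>Rr_e}\frac{x_fr_f^\alpha}{|u_eu_f|^\alpha}\le CR^{-\nu}.\tag{9}$$

In addition, either one of the following, chosen in advance, can be made to hold for all $e$:

$$\sum_{f:\ r_f\ge r_e,\ |u_eu_f|\le2\epsilon_f^{-1/\alpha}r_f}x_f\le C\epsilon^{-d/\alpha},\tag{10}$$

$$\sum_{f:\ r_f\ge r_e,\ |u_eu_f|\le2r_f}\frac{x_f}{\epsilon_f}\le\frac C\epsilon.\tag{11}$$

*Proof:* See the Appendix.

*Theorem 1 (Constant Rate at Nearly Minimum Energy):* Suppose that every map lies in $\mathbb R^d$ and satisfies (2) with $\alpha>d$. For every source, destination set, and $\epsilon\in[0,1]$, one can find in polynomial time a schedule with energy-per-bit at most $(1+\epsilon)\mathcal E^*$ and rate at least

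$$c\,\big(1/n+\epsilon^{d/\alpha}\big).$$

*Remark:* The constant does not depend on $n$, $|T|$, $L$, or the locations. No bound on node density or separation is assumed.

*Proof:* Rate $1/n$ is available by Lemma 2. It suffices to obtain rate $c\epsilon^{d/\alpha}$ at energy-per-bit $(1+C\epsilon)\mathcal E^*$ for $\epsilon>0$, since $\epsilon$ can then be divided by a constant.

Start with a globally optimal allocation. Apply Lemma 4, with (10), to each map in turn. In a map of original cost $W$, set

$$q=c_2\epsilon^{d/\alpha},\qquad\lambda_e=qx_e,\qquad\gamma_e=\gamma,\qquad g_e=2\epsilon_e^{-1/\alpha}r_e.$$

By (10), $A_e\le Cc_2$. By (9) and $\epsilon\le\epsilon_e$,

$$I_e^-\le Cq\,\epsilon_e^{\nu/\alpha}\le Cc_2\epsilon_e.$$

A far link $f<e$ has $|u_eu_f|>2r_f$, so (8) gives

$$I_e-I_e^-\le Cq\ln(2/\epsilon)\le Cc_2.$$

For a sufficiently small constant $c_2$, Lemma 3 applies. By (6) and (7), the average power is at most $q\gamma(1+C\epsilon)W$.

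Run this schedule for time $\min_lt_l$ in each map. It provides the feasible allocation scaled by $B=q\min_lt_l$, and hence supports $B$ bits. Summing over the maps, the energy is at most $B\gamma(1+C\epsilon)W^*$. ∎

### D. Arbitrary Metrics and Path-Loss Exponents

Inequality (5) does not involve a dimension. It therefore limits interference even when a packing argument is unavailable.

*Theorem 2 (Arbitrary Metrics):* Suppose that every map satisfies (2) in some metric space, with any $\alpha>0$. For every source, destination set, and $\epsilon\in[0,1]$, one can find in polynomial time a schedule with energy-per-bit at most $(1+\epsilon)\mathcal E^*$ and rate at least

$$c\Big(\frac1n+\frac{\epsilon}{\ln(2+\epsilon n)}\Big).$$

*Proof:* As before, only the second term needs proof, and an energy factor $1+C\epsilon$ suffices. Start with a globally optimal allocation and process the maps in turn.

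In a map of cost $W>0$, put $r_0^\alpha=\epsilon W/n$. Its links have total rate at most $n$, so raising all shorter ranges to $r_0$ adds at most $\epsilon W$ to the cost. Reoptimize this map as in Lemma 2. The resulting links have ranges at least $r_0$, cost at most $(1+\epsilon)W$, and total rate at most $n$, and they satisfy (5).

For any link $e$ and any $\rho>0$, we claim that

$$\sum_f\frac{x_fr_f^\alpha}{\max\{\rho,r_f,|u_eu_f|\}^\alpha}\le C\ln\Big(2+\frac W{\rho^\alpha}\Big).\tag{12}$$

To see this, group the links by the least $j\ge0$ for which the maximum is at most $2^j\rho$. By (5) and the bound on total cost, group $j$ contributes at most $C\min\{1,W/(2^j\rho)^\alpha\}$. Summing over $j$ proves (12).

For small constants $\eta,c_2\in(0,1/2)$, set

$$q=\frac{c_2\epsilon}{\ln(2+\epsilon n)},\qquad\tau_e=\frac{nr_e^\alpha}W,\qquad\hat g_e^{\,\alpha}=\frac{\eta\,r_e^\alpha}{q}\min\{\tau_e,\tau_e^{-1}\}.$$

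We use $\lambda_e=qx_e$, $\gamma_e=\gamma$, and $g_e=\max\{2r_e,\hat g_e\}$.

Inequality (12) with $\rho=r_0$ bounds both $I_e$ and the part of $A_e$ with $|u_eu_f|\le2r_f$ by

$$Cq\ln(2+n/\epsilon)\le Cq\big[\ln(2+\epsilon n)+2\ln(1/\epsilon)\big]\le Cc_2.$$

The other terms of $A_e$ have $2r_f<|u_eu_f|\le\hat g_f$. Consider those with $2^i\le\tau_f<2^{i+1}$, where $i\in\mathbb Z$. Their ranges and their distances from $u_e$ are at most $\rho_i$, where

$$\rho_i^\alpha=\frac{4\eta\,2^{-|i|}}q\cdot\frac{2^iW}n.$$

Each has $r_f^\alpha\ge2^iW/n$, so (5) bounds their total rate by $C\eta2^{-|i|}/q$. Summing over $i$, these terms contribute at most $C\eta$ to $A_e$. Thus Lemma 3 applies once $\eta$ and $c_2$ are small enough. Fix such values.

To bound the energy, apply (12) with $\rho=g_e$:

$$I_e^-\le Cq\ln\Big(2+\frac{nq}{\eta\min\{1,\tau_e^2\}}\Big)\le Cq\big[\ln(2+nq)+\tau_e^{-1}\big].$$

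We have $q\le\epsilon$, and hence $q\ln(2+nq)\le\epsilon$. Also,

$$\sum_ex_er_e^\alpha\tau_e^{-1}=\frac Wn\sum_ex_e\le W.$$

Therefore (6) is at most $q\gamma(1+C\epsilon)W$. The maps are combined as in Theorem 1. ∎

### E. Gaussian Links

Now allow each transmission to choose its threshold $\gamma_e$ and to carry $\frac12\log_2(1+\gamma_e)$ bits per channel use, with interference treated as noise. The infimum of the energy-per-bit is $\mathcal E_G^*=(2\ln2)W^*$, the value given in [1, eqs. (32), (33)]. Indeed, a link of range $r$ spends at least $(2\ln 2)r^\alpha$ per bit, and approaches this value in isolation as its threshold tends to zero.

*Theorem 3 (Gaussian Links):* Under the geometric assumptions of Theorem 1, for every $\epsilon\in(0,1]$ one can find in polynomial time a schedule of Gaussian links with energy-per-bit at most $(1+\epsilon)\mathcal E_G^*$ and rate at least $c\epsilon$. In a static two-node network, every such schedule has rate at most $\epsilon/\ln2$.

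*Remark:* In the terminology of Verdú [17], the wideband slope of layered multicast in these networks is bounded below independently of their size and placement.

*Proof:* Apply Lemma 4, with (11), to each map of an optimal allocation. Set

$$q=c_2\epsilon,\qquad\gamma_e=\epsilon_e,\qquad g_e=2r_e,\qquad\lambda_e=\frac{2qx_e}{\log_2(1+\epsilon_e)}.$$

Then $\lambda_e\le2qx_e/\epsilon_e$ and $\lambda_eP_e\le(2\ln2)\,qx_er_e^\alpha(1+\epsilon_e)$. Inequalities (8), (9), and (11) give

$$A_e\le Cc_2,\qquad I_e\le Cq\ln(2/\epsilon)\le Cc_2,\qquad I_e^-\le Cq.$$

For small $c_2$, Lemma 3 and (7) yield energy-per-bit at most $(1+C\epsilon)\mathcal E_G^*$. Rescaling $\epsilon$ proves the first claim.

With two nodes, concavity of the logarithm shows that rate $q$ requires energy-per-bit at least $W^*(2^{2q}-1)/q\ge\mathcal E_G^*(1+q\ln2)$. ∎

## IV. LIMITS ON THE RATE

We return to the threshold model (3) and show that Theorems 1 and 2 have the best possible order.

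*Theorem 4 (Matching Upper Bound):* Fix $d\ge1$, $\alpha>1$, and $\gamma>0$. For every $n\ge2$, there is a static multicast network in $\mathbb R^d$, with at most $n$ nodes and gains $|uv|^{-\alpha}$, with the following property. For every $\epsilon\in[0,1]$, any schedule with energy-per-bit at most $(1+\epsilon)\mathcal E^*$ has rate at most $C\,\Gamma(n,\epsilon)$, where $\Gamma$ is defined in (1).

*Remark:* The bound covers all choices of links, powers, and timesharing in the layered model. The destinations will form a set of dimension $\min\{\alpha,d\}$. When this dimension equals $\alpha$, each distance scale contributes a comparable amount of interference, which produces the logarithm.

*Proof:* The source cannot exceed unit rate, so we may assume that $n$ is larger than a suitable constant.

*1) The network.* Put $a=\min\{\alpha,d\}$. For an integer $J\ge1$, let $\mathcal J$ consist of the indices $0\le i<J$ with $\lfloor(i+1)a/d\rfloor>\lfloor ia/d\rfloor$. Define

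$$X=\Big\{\sum_{i\in\mathcal J}2^i\omega_i:\ \omega_i\in\{0,1\}^d\Big\},\qquad k=|X|.$$

For $0\le j\le J$, each half-open dyadic cube of side $2^j$ that meets $X$ contains exactly $2^{d\lfloor ja/d\rfloor}$ of its points. The number $N_j$ of these *occupied* cubes therefore satisfies

$$k2^{-aj}\le N_j\le2^dk2^{-aj},\qquad N_0=k,\qquad N_J=1.\tag{13}$$

The set $X$ can be connected by lattice paths of total length at most $Ck$. If $a>1$, join the lowest corner of each occupied cube of side $2^j$, $j<J$, to that of its parent. The total length is at most $\sum_jN_jd2^j\le Ck$. If $a=1$, then $d=1$ and $X$ is an integer interval.

Dilate this construction by an integer $H$, to be chosen below. Place a node at every lattice point of the dilated paths. Let the destinations be $HX$, and add the source at $(-1,0,\dots,0)$. There are at most $CHk$ nodes, connected by unit hops, so $W^*\le CHk$. A ball of radius $r\ge H$ contains at most $C(r/H)^a$ destinations. These constants do not depend on $H$.

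*2) Many short transmissions are needed.* Consider a schedule of rate $q>0$ and average power $P\le(1+\epsilon)\gamma qW^*$. In each state, consider only the transmissions that some node decodes. For such a transmission $e$, let $v_e$ be its farthest decoding node and let $r_e=|u_ev_e|\ge1$. Its power is at least $\gamma r_e^\alpha$.

Each destination must receive at total rate at least $q$. Transmissions with $r_e\ge H$ provide the destinations with total reception rate at most

$$CH^{-\alpha}P/\gamma\le CH^{1-\alpha}qk.$$

Fix $H$ so that this is at most $qk/2$. Next choose $J$ so that the network has at most $n$ nodes and $k\ge cn$. This is possible because increasing $J$ by one multiplies $k$ by at most $2^d$.

Call a transmission *useful* if $r_e<H$ and a destination decodes it. Each useful transmission reaches at most $3^d$ destinations. If $Z$ is the number of useful transmissions in a state, its time average satisfies

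$$\overline Z\ge Z_0:=\frac{qk}{2\cdot3^d}.$$

If $Z_0<2$, then $q\le C/n$ and we are done. Assume from now on that $Z_0\ge2$.

*3) Interference costs energy.* By (3), and since all ranges are at least 1,

$$p_{u_e}\ge\gamma r_e^\alpha+\gamma^2\sum_{f\ne e}|u_fv_e|^{-\alpha}.$$

Dividing the time shares by $q$ gives a feasible allocation. The time average of $\sum_er_e^\alpha$ is therefore at least $qW^*$. Comparing with the bound on $P$, we obtain

$$\overline{\sum_{e\ne f}|u_fv_e|^{-\alpha}}\le\epsilon qW^*/\gamma\le C\epsilon qk.\tag{14}$$

Assign each useful transmission to one destination that decodes it. Let $D_j$ count the ordered pairs of distinct useful transmissions assigned to the same dilated occupied cube of side $H2^j$. Such a pair has $|u_fv_e|\le(3+\sqrt d)H2^j$. Summing a geometric series for each pair gives

$$\sum_{j=0}^J2^{-\alpha j}D_j\le C\sum_{e\ne f}|u_fv_e|^{-\alpha}.\tag{15}$$

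The Cauchy–Schwarz inequality gives $D_j\ge Z^2/N_j-Z$. Let $j_0$ be the least index with $N_{j_0}\le Z_0/2$. Then $1\le j_0\le J$. For $j\ge j_0$, convexity and (13) yield

$$\overline{D_j}\ge\frac{\overline Z^{\,2}}{2N_j}\ge cq^2k\,2^{aj}.$$

Together with (14) and (15), this proves

$$q\sum_{j=j_0}^J2^{(a-\alpha)j}\le C\epsilon.\tag{16}$$

*4) The two regimes.* Minimality of $j_0$ and (13) imply $2^{aj_0}\le C/q$. If $\alpha>d$, the first term of (16) gives $q^{\alpha/d}\le C\epsilon$, as required.

If $\alpha\le d$, every term of the sum is 1. Since $2^{aJ}\ge k$, there are at least $c\ln(2+qk)$ terms. Thus $q\ln(2+qk)\le C\epsilon$. If $qk\ge\sqrt{\epsilon k}$, then $\ln(2+qk)\ge\frac12\ln(2+\epsilon k)$. Otherwise,

$$1\le qk<\sqrt{\epsilon k}\le\frac{C\epsilon k}{\ln(2+\epsilon k)}.$$

Both cases give $q\le C\epsilon/\ln(2+\epsilon k)$. The theorem follows because $k\ge cn$. ∎

## V. CONCLUSION

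Attaining the minimum energy-per-bit exactly can force a rate of order $1/n$. With power-law path loss in the plane and $\alpha>2$, an energy increase by a factor $1+\epsilon$ always permits a rate of order $\epsilon^{2/\alpha}$, and the schedule can be computed in polynomial time. For every dimension and every $\alpha>1$, expression (1) gives the worst-case tradeoff up to constant factors.

These results retain the layered model and the known mobility of [1], and they use continuous power control without a peak limit. We have not determined the tradeoff for a fixed finite set of power levels, or for receivers that decode interference.

## APPENDIX
## PROOF OF LEMMA 4

Take $K=2\epsilon^{-1/\alpha}$ to obtain (10), and $K=2$ to obtain (11). The proof has four steps.

*1) An energy density.* Throughout, $h$ ranges over the integer powers of 2. For an original link $f$, define its *scale* $h_f$ by $h_f/2<r_f\le h_f$. Let $Q_f$ be the half-open dyadic cube of side $h_f$ containing $u_f$. Put

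$$\phi_f(y)=x_fr_f^\nu K^{-d}\Big(1+\frac{|yu_f|}{Kr_f}\Big)^{-\alpha}.$$

Since $\alpha>d$, we have $\int_{\mathbb R^d}\sum_f\phi_f\le CW$. For a point $y$ and a dyadic cube $Q$ of side $h=h(Q)$, define

$$\beta(y,h)=h^{-\nu}\sum_{f:\,h_f\ge h}\phi_f(y),\qquad b(Q)=h^{-\nu}\sum_{f:\,h_f\ge h}\ \inf_{y\in Q}\phi_f(y).$$

These quantities always refer to the original links. The definition and the triangle inequality give, term by term,

$$\beta(y,h/2)\ge2^\nu\beta(y,h),\tag{17}$$

$$\beta(y',h)\le\Big(1+\frac{2|yy'|}{Kh}\Big)^\alpha\beta(y,h),\tag{18}$$

$$b(Q)\le\beta(y,h(Q))\le Cb(Q)\qquad(y\in Q).\tag{19}$$

In particular, $h(Q)^\alpha b(Q)\le\int_Q\sum_f\phi_f$.

Fix $\theta>0$. Because $b$ vanishes on all sufficiently large cubes, every cube with $b\ge\theta$ lies in a maximal such cube. The maximal cubes are disjoint, so

$$\sum_{Q\text{ maximal with }b(Q)\ge\theta}h(Q)^\alpha\le CW/\theta.\tag{20}$$

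By (5), the links with $Q_f\subseteq Q$ cost at most $Ch(Q)^\alpha$. Consequently,

$$\sum_{f:\ b(Q_f)\ge\theta}x_fr_f^\alpha\le CW/\theta.\tag{21}$$

*2) Replacement and allowances.* Call the maximal cubes with $b\ge1/\epsilon$ *stopping cubes*. For each stopping cube $Q$ containing some $Q_f$, apply Lemma 1, with $\rho=\sqrt d\,h(Q)$, to the original links with $Q_f\subseteq Q$. These sets of links are disjoint, so the replacements can be made one after another. Finding them requires examining only the ancestors of the cubes $Q_f$, up to the largest link scale.

Call the surviving original links *old* and the replacement links *new*. For a new link $f$ arising from $Q$, put $Q_f=Q$ and $h_f=h(Q)$. Every link now satisfies $u_f\in Q_f$ and $h_f/2<r_f\le Ch_f$. Define

$$\epsilon_f=\begin{cases}\epsilon\max\{1,b(Q_f)\}^{1/2},&f\text{ old},\\1,&f\text{ new}.\end{cases}$$

An old link has $b(Q_f)<1/\epsilon$, so all allowances lie in $[\epsilon,1]$. By (20), the new links cost at most $C\epsilon W$. By (21),

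$$\sum_{f\text{ old}}x_fr_f^\alpha\epsilon_f\le\epsilon\Big(W+\sum_{j\ge0}2^{(j+1)/2}\,CW2^{-j}\Big)\le C\epsilon W.$$

This proves (7).

*3) Estimates at one scale.* For each dyadic cube $Q$, the links with $Q_f=Q$ have total rate at most $C$. This follows from (5) for old links and from Lemma 1 for new links. Counting cubes gives, for every point $y$,

$$\sum_{f:\ h_f=h,\ |yu_f|\le Rh}x_f\le CR^d\qquad(R\ge1).\tag{22}$$

Summing over dyadic annuli then gives

$$\sum_{f:\ h_f=h,\ 1+|yu_f|/h\ge R}x_f\Big(1+\frac{|yu_f|}h\Big)^{-\alpha}\le C\min\{1,R^{-\nu}\}\qquad(R>0).\tag{23}$$

Only scales $h<2r_e$ occur in (9), and the distances there exceed $h$. By (23), scale $h$ contributes at most $C(h/(Rr_e))^\nu$. Summing over $h$ proves (9).

*4) Longer links.* Fix a link $e$, and write $y=u_e$ and $\beta_h=\beta(y,h)$. Whether $e$ is old or new, the parent of $Q_e$ has $b<1/\epsilon$. By (17) and (19),

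$$\beta_h\le\frac C\epsilon\Big(\frac{h_e}h\Big)^\nu\qquad(h\ge2h_e).\tag{24}$$

A link with $r_f\ge r_e$ has $h_f\ge ch_e$. Thus only a bounded number of relevant scales fall outside (24).

First consider a new link $f$ of scale $h$. It has $\beta(u_f,h)\ge1/\epsilon$. Since $K\ge2$, (18) implies

$$1+|yu_f|/h\ge(\epsilon\beta_h)^{-1/\alpha}.$$

Using (23) and (24), we find

$$\sum_{f\text{ new}:\ r_f\ge r_e}x_f\Big(1+\frac{|yu_f|}{r_f}\Big)^{-\alpha}\le C\sum_{h\ge ch_e}\min\{1,(\epsilon\beta_h)^{\nu/\alpha}\}\le C.$$

New links have $\epsilon_f=1$, so they contribute at most $C$ to each of (8), (10), and (11).

For old links of scale $h$, the definition of $\beta$ gives

$$\sum_{f\text{ old}:\ h_f=h}x_f\Big(1+\frac{|yu_f|}{Kr_f}\Big)^{-\alpha}\le CK^d\beta_h.\tag{25}$$

By (23) and (25), their contribution to (8) is at most $C\min\{1,K^d\beta_h\}$. By (24), the sum over the relevant scales is at most $C\ln(2K^d/\epsilon)\le C\ln(2/\epsilon)$. This proves (8).

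Every old link counted in the chosen inequality, (10) or (11), has $|yu_f|\le Kr_f$. By (25), those of scale $h$ have total rate at most $CK^d\beta_h$, so scales with $\beta_h=0$ can be ignored. By (18) and (19), each of these links has $b(Q_f)\ge c\beta_h$, and hence

$$\epsilon_f\ge c\,\epsilon\max\{1,\beta_h\}^{1/2}.\tag{26}$$

For (10), inequality (26) places their transmitters within distance $CK\beta_h^{-1/(2\alpha)}h$ of $y$. If any such link exists, the coefficient of $h$ is at least $2\epsilon_f^{-1/\alpha}\ge1$, so (22) applies. Scale $h$ therefore contributes at most

$$CK^d\min\{\beta_h,\ \beta_h^{-d/(2\alpha)}\}.$$

For (11), we have $K=2$. By (22) and (25), the total rate at scale $h$ is at most $C\min\{1,\beta_h\}$. By (26), this scale contributes at most

$$C\epsilon^{-1}\min\{\beta_h,\ \beta_h^{-1/2}\}.$$

By (17), consecutive nonzero values of $\beta_h$ differ by a factor of at least $2^\nu$. Each of the last two minima therefore has a sum over $h$ bounded by a constant. This proves (10) and (11). ∎
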